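# Optimal finite-sample bounds for structured system identification in closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a least-squares confidence set must be when a structured linear system is identified under arbitrary feedback of bounded power. For every affine model structure, and more generally every semialgebraic one, the smallest valid squared radius after $T$ steps is $\kappa\log T+O(\log\log T)$. The rational number $\kappa$ measures the family of stabilizing feedback laws under which the model loses identifiability. The upper bound is uniform in time and allows subgaussian noise. The lower bound holds at a single time, for Gaussian noise and any fixed failure probability, and it also constrains confidence sets that are not based on least squares. For a fully unknown system with $n_x$ states and $n_u$ inputs, $\kappa=n_xn_u$, whereas the log-determinant bound has worst-case coefficient $n_x(n_x+n_u)$. Parameters shared between outputs can make $\kappa$ vanish or take fractional values.

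**Index terms:** Closed-loop identification, confidence sets, self-normalized martingales, identifiability, lower bounds.

## I. Introduction

Learning-based control needs confidence sets that remain valid when the inputs depend on past measurements. The standard tool is the Self-Normalized Martingale (SNM) bound [2], [3], which extends to vector outputs [4] and underlies much of finite-sample system identification [5]. Simpson, Baumgärtner, Köhler and Diehl [1] developed it for structured models, in which one physical parameter may enter several state equations. With $n$ parameters, their squared radius contains a log-determinant that grows up to $n\log T$. They interpret this logarithm as the cost of uniformity in time.

How much of this term is needed for a given model? For well-conditioned data, $\log\log T$ suffices [6], [7], but feedback can destroy the conditioning. Conversely, a logarithm is known to be unavoidable in particular examples [8], [9], and in scalar-output regression with freely chosen covariates [10], [11]. With unbounded covariates the growth can even be linear [12]. These results do not settle the question for a structured dynamical system. There, the controller sets only the inputs, the noise keeps exciting the state, and all outputs share one regressor.

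It is classical that feedback can make different models indistinguishable [13]. We show that a quantitative version of this property determines the optimal radius.

*Contribution.* We attach a rational number $\kappa$ to every model structure and stabilizable plant, and we prove that the optimal squared radius is $\kappa\log T+O(\log\log T)$. The structure need not be affine in the parameters. We also relate $\kappa$ to the dimension of the set of non-identifying feedback laws, and we compute it for several model classes.

*Outline.* Section II states the problem. Section III defines $\kappa$ and proves the matching bounds. Section IV compares them with earlier results, Section V gives examples, and Section VI concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\|z\|_X^2=z^\top Xz$ for a column vector and $\|E\|_X^2=\mathrm{Tr}(EXE^\top)$ for a matrix of model parameters. Two positive definite matrices are *$\gamma$-close* if $\gamma^{-1}H\preceq H'\preceq\gamma H$. The cardinality of a set is $\#$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Positive constants $c,C$ may change between lines. They depend on the problem data in Section II, but never on time, on the failure probability or on the controller.

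## II. The setup

### A. The model

Consider the system

$$
x_{t+1}=\Theta^\star\varphi_t+w_t,\qquad \Theta^\star=[B^\star\ \ A^\star],\qquad \varphi_t=\begin{bmatrix}u_t\\ x_t\end{bmatrix}\in\mathbb R^d, \tag{1}
$$

with $d=n_u+n_x$ and deterministic $x_0$. A *controller* is any causal, possibly randomized, rule for choosing $u_t$. The data are $\mathcal D_t=\{\varphi_0,\dots,\varphi_t\}$.

The plant $\Theta^\star$ belongs to a known model set $\mathcal M\subset\mathbb R^{n_x\times d}$. Given a prior guess $\bar\Theta$, the estimate $\hat\Theta_t$ minimizes over $\mathcal M$ the cost

$$
J_t(\Theta)=\|\Theta-\bar\Theta\|^2+\sum_{k<t}\|x_{k+1}-\Theta\varphi_k\|^2 .
$$

Set $\Phi_t=\sum_{k<t}\varphi_k\varphi_k^\top$, $\Psi_t=I+\Phi_t$, $S_t=\sum_{k<t}w_k\varphi_k^\top$ and $c_\theta=\|\bar\Theta-\Theta^\star\|$. Expanding the squares gives

$$
f_t(E):=J_t(\Theta^\star)-J_t(\Theta^\star+E)=2\langle E,\,S_t+\bar\Theta-\Theta^\star\rangle-\|E\|_{\Psi_t}^2. \tag{2}
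$$

### B. Finite-sample bounds

The least-squares confidence set of radius $\beta$ is

$$
\{\Theta\in\mathcal M:\ J_t(\Theta)-J_t(\hat\Theta_t)\le\beta^2\}.
$$

For affine $\mathcal M$, this is the ellipsoid $\|\Theta-\hat\Theta_t\|_{\Psi_t}\le\beta$ studied in [1]. The set contains the plant exactly when

$$
Z_t:=J_t(\Theta^\star)-J_t(\hat\Theta_t)\le\beta^2 .
$$

Fix a power level $p\ge1$ and a failure probability $\delta\in(0,1)$. The *optimal radius* $\beta_T^\star$ is the infimum of all $\beta\ge0$ such that every controller satisfies

$$
\mathbb P\big[\exists t\in\{3,\dots,T\}:\ \mathrm{Tr}\,\Phi_t\le pt\ \text{ and }\ Z_t>\beta^2\big]\le\delta. \tag{3}
$$

Its *pointwise* version considers only $t=T$ in (3).

### C. Assumptions

**Assumption 1 (Noise).** For some $\sigma>0$, all $t$ and all $\nu\in\mathbb R^{n_x}$,

$$
\mathbb E[e^{\nu^\top w_t}\mid\mathcal D_t]\le e^{\|\nu\|^2/2},\qquad \mathbb E[w_tw_t^\top\mid\mathcal D_t]\succeq\sigma^2I .
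$$

**Assumption 2 (Structure).** The pair $(A^\star,B^\star)$ is stabilizable. The set $\mathcal M$ is closed and semialgebraic, that is, described by a finite Boolean combination of polynomial inequalities.

A known variance proxy can be normalized to the identity by changing state coordinates. Assumption 2 covers affine structures, polynomial parametrizations over a box, and sparsity or rank constraints.

## III. Main results

For a gain $K$, write $\Gamma_K=\begin{bmatrix}K\\ I\end{bmatrix}$ and $A_K=\Theta^\star\Gamma_K$. The stabilizing gains are exhausted by the compact semialgebraic sets

$$
\mathcal K_R=\{K:\ \|K\|\le R,\ \ \Sigma\succeq A_K\Sigma A_K^\top+I\ \text{ for some }\ I\preceq\Sigma\preceq RI\}.
$$

Under $u=Kx$, a model error $E$ is invisible if $E\Gamma_K=0$. For $R,\tau\ge1$, the errors that can stay nearly invisible for $\tau$ steps form the set

$$
\mathcal E(R,\tau)=\{E\in\mathcal M-\Theta^\star:\ \|E\|\le R,\ \ \|E\Gamma_K\|^2\le1/\tau\ \text{ for some }K\in\mathcal K_R\}.
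$$

Errors that are hidden by the same experiments should be counted once. We therefore compare them through

$$
H_E=E^\top E+I/\tau .
$$

A *packing* is a subset of $\mathcal E(R,\tau)$ in which no two members have 2-close matrices $H_E$. Let $N(R,\tau)$ be the largest size of a packing.

**Lemma 1 (Feedback dimension).** Under Assumption 2, there are a rational number $\kappa\ge0$ and a constant $R_0$ such that, for all $R,\tau\ge1$,

$$
N(R_0,\tau)\ge c\,\tau^{\kappa/2},\qquad N(R,\tau)\le CR^C(1+\log\tau)^C\,\tau^{\kappa/2}.
$$

The proof is in the appendix. We call $\kappa$ the *feedback dimension* of $\mathcal M$ at $\Theta^\star$.

**Theorem 1 (Uniform-in-time bound).** Let Assumptions 1 and 2 hold. For every controller and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
Z_t\le\kappa\log t+2\log(1/\delta)+C\log\log(t/\delta) \tag{4}
$$

for all $t\ge3$ with $\mathrm{Tr}\,\Phi_t\le pt$.

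**Theorem 2 (Lower bound).** Let Assumption 2 hold, and let the noise be i.i.d. $\mathcal N(0,I)$. There are a constant $p_0$ and, for each large $T$, a stabilizing controller with the following properties as $T\to\infty$.

(a) With probability tending to one, $\mathrm{Tr}\,\Phi_T\le p_0T$ and

$$
Z_T\ge\kappa\log T-C\log\log T .
$$

(b) Let $\mathcal C_T$ be any confidence set that, under this controller, has coverage $1-\delta$ at every plant in $\mathcal M$. With probability at least $1-2\delta-o(1)$, it contains two models $\Theta,\Theta'$ with

$$
\|\Theta-\Theta'\|_{\Phi_T}^2\ge(\kappa-o(1))\log T .
$$

Theorems 1 and 2(a) immediately give the optimal radius.

**Corollary 1 (Optimal radius).** In the setting of Theorem 2, for every $p\ge p_0$ and every fixed $\delta\in(0,1)$,

$$
(\beta_T^\star)^2=\kappa\log T+O(\log\log T).
$$

The same formula holds for the pointwise radius.

We use two elementary facts repeatedly.

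- **(F1)** If $\|E-E'\|\le\gamma\tau^{-1/2}$, then $H_E$ and $H_{E'}$ are $(1+\gamma)^2$-close. This is the triangle inequality for the vector $(E\varphi,\tau^{-1/2}\varphi)$.
- **(F2)** A packing has at most $(C\gamma)^{2d^2}$ members whose $H_E$ is $\gamma$-close to a given matrix. Indeed, a congruence maps that matrix to $I$. Two matrices between $I/\gamma$ and $\gamma I$ at distance at most $1/\gamma$ are 2-close, so a Euclidean volume count applies.

### A. Proof of Theorem 1

We start from the SNM bound with an offset. It is stated in [1] for any finite horizon, and extends to all times by a monotone limit.

**Lemma 2 ([1, Theorem 1]).** Let $(\mathcal G_t)$ be a filtration. Let the matrix $M_t$ be $\mathcal G_t$-measurable. Let $w_t$ be $\mathcal G_{t+1}$-measurable and, given $\mathcal G_t$, zero-mean subgaussian with variance proxy $I$. Set $V_t=\sum_{k<t}M_k^\top M_k$ and $s_t=\sum_{k<t}M_k^\top w_k$. For deterministic $z$ and $P\succ0$, with probability at least $1-\delta$, for all $t$,

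$$
\|z+s_t\|^2_{(P+V_t)^{-1}}\le\|z\|^2_{P^{-1}}+\log\det(I+P^{-1}V_t)+2\log(1/\delta).
$$

The next lemma chooses $P$ according to the estimation error. The log-determinant then becomes small, and the cost of the choice is $2\log N$.

**Lemma 3 (An explicit bound).** Under Assumption 1, the following holds with probability at least $1-\delta/3$. For all $t$, all $R=2^i$ and $\tau=2^j$ with integers $i,j\ge1$, and all $E\in\mathcal E(R,\tau)$,

$$
f_t(E)\le c_\theta^2+2d+n_xd\,\log\big(1+2\,\mathrm{Tr}(H_E\Phi_t)\big)+2\log\frac{12\,i^2j^2N(R,\tau)}{\delta}. \tag{5}
$$

*Proof.* Fix a largest packing for each $(i,j)$. For each matrix $H$ associated with this packing, apply Lemma 2 with

$$
M_t=I\otimes\varphi_t^\top,\qquad P=I\otimes(I+H^{-1}),\qquad \delta'=\frac{\delta}{12\,i^2j^2N(R,\tau)},
$$

and with $z$ the stacked rows of $\bar\Theta-\Theta^\star$. The failure probabilities sum to less than $\delta/3$. By (2) and completion of the square, the resulting bounds imply, for all $t$ and $E$,

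$$
f_t(E)-\|E\|_{H^{-1}}^2\le c_\theta^2+n_x\log\det(I+H\Phi_t)+2\log(1/\delta').
$$

For $E\in\mathcal E(R,\tau)$, maximality of the packing provides an $H$ that is 2-close to $H_E$. Then $\|E\|^2_{H^{-1}}\le2d$ and $\log\det(I+H\Phi_t)\le d\log(1+2\,\mathrm{Tr}(H_E\Phi_t))$. ∎

*Proof of Theorem 1.* We work on the intersection of three events, each of probability at least $1-\delta/3$. The first is that of Lemma 3. The second, from Lemma 2 with $P=I$, is

$$
\|(S_s+\bar\Theta-\Theta^\star)\Psi_s^{-1/2}\|^2\le c_\theta^2+n_x\log\det\Psi_s+2\log(3/\delta)\quad\text{for all }s. \tag{6}
$$

The third is

$$
\sum_{k<s}w_kw_k^\top\succeq\tfrac12\sigma^2sI\quad\text{for all }s\ge C\log(3/\delta). \tag{7}
$$

To obtain (7), note that the entries of $w_kw_k^\top-\mathbb E[w_kw_k^\top\mid\mathcal D_k]$ are conditionally subexponential martingale differences. Bernstein's inequality bounds the failure probability at time $s$ by $Ce^{-cs}$, and we sum over $s$.

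Fix $t\ge3$ with $\mathrm{Tr}\,\Phi_t\le pt$, and put $\ell=\log(t/\delta)$. Let $C_1$ be a sufficiently large constant. If $t\le C_1\ell$, then (2) and (6) give $Z_t\le2\log(1/\delta)+C\log\ell$, which proves (4). Assume from now on that $t>C_1\ell$.

*Step 1: the data dominate those of a stabilizing gain.* Choose an integer $s\in[t/2,t]$ with $\|\varphi_{s-1}\|^2\le2p$. Then $\Phi_{s-1}\succeq\Psi_s-CI$, and (6) gives $\|S_{s-1}\|\le C\sqrt{t\ell}$. Let $X$ be the state–state block of $\Psi_s$. By (1) and (7),

$$
\begin{aligned}
X&\succeq\Theta^\star\Phi_{s-1}\Theta^{\star\top}+\Theta^\star S_{s-1}^\top+S_{s-1}\Theta^{\star\top}+\sum_{k<s-1}w_kw_k^\top\\
&\succeq\Theta^\star\Psi_s\Theta^{\star\top}+\tfrac18\sigma^2tI .
\end{aligned}
$$

Let $Y$ be the input–state block of $\Psi_s$, and set $K=YX^{-1}$. The Schur complement gives $\Psi_s\succeq\Gamma_KX\Gamma_K^\top$. Hence $\Sigma=8X/(\sigma^2t)$ satisfies $\Sigma\succeq A_K\Sigma A_K^\top+I$, and

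$$
\Psi_t\succeq\tfrac18\sigma^2t\,\Gamma_K\Gamma_K^\top. \tag{8}
$$

Since $\mathrm{Tr}\,\Psi_t\le Ct$, both $\Sigma$ and $K$ are bounded by a constant. Thus $K\in\mathcal K_C$.

*Step 2: the estimation error is nearly invisible.* Let $E=\hat\Theta_t-\Theta^\star$. Since $f_t(E)=Z_t\ge0$, equations (2) and (6) give $\|E\|_{\Psi_t}^2\le C\ell$. Together with (8), this yields

$$
\|E\|^2\le C\ell,\qquad\|E\Gamma_K\|^2\le C\ell/t .
$$

So $E\in\mathcal E(R,\tau)$ for powers of two $R,\tau\ge2$ with $R\le C\ell$ and $ct/\ell\le\tau\le t$. Moreover,

$$
\mathrm{Tr}(H_E\Phi_t)=\|E\|_{\Phi_t}^2+\mathrm{Tr}\,\Phi_t/\tau\le C\ell .
$$

Inserting these estimates and Lemma 1 into (5) proves (4). ∎

### B. Proof of Theorem 2

We build a controller under which a mixture of about $T^{\kappa/2}$ wrong models produces almost the same data as the true plant. At the same time, the data single out a few of these models. One of them must then have a likelihood ratio of about $T^{\kappa/2}$.

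The controller steers the regressor toward the kernel of the posterior mean error. For scalar outputs, this is the mechanism in [8], [10], and it is related to feedback coding [14]. With several outputs, an average of nearly singular matrices can be far from singular. Step 1 removes this obstacle by passing to unit triangular factors, a form that averaging preserves.

Throughout, $T$ is large and

$$
\ell=\log T,\qquad\varepsilon=\ell^{-2},\qquad\tau=T/\varepsilon^2 .
$$

*Step 1: a common normal form.* Take a largest packing of $\mathcal E(R_0,\tau)$. Each member $E=[E_u\ E_x]$ has a gain $K\in\mathcal K_{R_0}$ with $\|E-E_u[I\ \ {-K}]\|\le\tau^{-1/2}$.

Apply Gram–Schmidt with column pivoting to $E_u$. Stop when every residual column has norm at most $\tau^{-1/2}$, say after $r$ steps. After a permutation of the inputs,

$$
E=QDG+\Delta,\qquad G=L\,[I\ \ {-K}],\qquad\|\Delta\|\le C\tau^{-1/2}. \tag{9}
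$$

Here $Q$ has $r$ orthonormal columns, and $D=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $\tau^{-1/2}<\lambda_j\le R_0$. The $r\times n_u$ matrix $L$ has ones on its diagonal, zeros below it, and all entries in $[-1,1]$.

Sort the members by $r$, by the permutation, and by the values of $Q$, $G$ and $\log\lambda_j$ to accuracy $\varepsilon$. This requires at most $\ell^C$ classes. By Lemma 1, the largest class $\mathcal F$ satisfies

$$
\tfrac\kappa2\ell-C\log\ell\le\log\#\mathcal F\le C\ell. \tag{10}
$$

Relabel the inputs by its common permutation. Fix one member of $\mathcal F$ and mark its factors and gain by $\circ$.

For every $E\in\mathcal F$ we have $\|Q-Q^\circ D^\circ D^{-1}\|\le C\varepsilon$. By (9), we also have $\|DG\varphi\|\le\|E\varphi\|+C\tau^{-1/2}\|\varphi\|$. Therefore

$$
\|E\varphi-Q^\circ D^\circ G\varphi\|\le C\varepsilon\|E\varphi\|+C\tau^{-1/2}\|\varphi\|\quad\text{for all }\varphi. \tag{11}
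$$

The bound on $\|DG\varphi\|$ also gives $H_E\succeq c\,(G^\top D^2G+I/\tau)$. Appending the last $d-r$ rows of the identity to $G$ produces a square matrix of determinant one. Hence

$$
\det H_E\ge c\,\tau^{-(d-r)}\prod_{j\le r}(\lambda_j^\circ)^2. \tag{12}
$$

*Step 2: the controller.* Set $T_j=\lfloor(\varepsilon/\lambda_j^\circ)^2\rfloor\le T$ for $j\le r$, and $T_j=T$ for $r<j\le d$. For $j\le n_u$, let $v_{t,j}$ be an independent random sign if $t<T_j$, and zero otherwise. With $v_t'=(v_{t,1},\dots,v_{t,r})$,

$$
\sum_{t<T}\|D^\circ v_t'\|^2\le r\varepsilon^2. \tag{13}
$$

Define a probability distribution on $\mathcal F$ by

$$
\pi_t(E)\propto\exp\Big(-\tfrac12\sum_{k<t}\|x_{k+1}-(\Theta^\star+E)\varphi_k\|^2\Big),
$$

and let $\bar G_t$ be the $\pi_t$-average of $G$. The controller chooses the input that solves

$$
\bar G_t\varphi_t=v_t',\qquad u_{t,j}=(K^\circ x_t)_j+v_{t,j}\quad(r<j\le n_u). \tag{14}
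$$

This is a unit upper triangular system in $u_t$ with bounded entries. Since $G^\circ\Gamma_{K^\circ}=0$ and $\|\bar G_t-G^\circ\|\le C\varepsilon$, its solution satisfies $\|u_t-K^\circ x_t\|\le C+C\varepsilon\|x_t\|$.

Write $G\varphi_t=v_t'+(G-\bar G_t)\varphi_t$. Then (11) and (13) give

$$
\|E\varphi_t\|\le\rho_t:=C\varepsilon(1+\|\varphi_t\|)\quad\text{for all }E\in\mathcal F. \tag{15}
$$

Let $\mathbb P$ and $\mathbb P_E$ be the laws of the data up to $x_T$ for the plants $\Theta^\star$ and $\Theta^\star+E$. Under each of them,

$$
\|x_{t+1}-A_{K^\circ}x_t-w_t\|\le C+C\varepsilon\|x_t\| .
$$

By the definition of $\mathcal K_{R_0}$, the matrix $A_{K^\circ}$ contracts the norm $\|\Sigma^{-1/2}x\|$ by the factor $\sqrt{1-1/R_0}$. Thus, for a constant $\omega<1$,

$$
\|\varphi_t\|\le C\Big(1+\sum_{k<t}\omega^{t-k}\|w_k\|\Big).
$$

So the controller stabilizes all these plants, and $\|\varphi_t\|$ has uniformly subgaussian tails. For a constant $p_0$, we also have $\mathrm{Tr}\,\Phi_T\le p_0T$ with probability $1-o(1)$.

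*Step 3: the mixture resembles the true plant.* Let $\mathbb Q$ be the joint law of a uniform $E\in\mathcal F$ and data drawn from $\mathbb P_E$. Let $\bar{\mathbb P}$ be its data marginal. Under $\mathbb Q$, the distribution $\pi_t$ is the posterior of $E$. Let $\bar E_t$ be its mean, and put $a=\mathbb E_{\mathbb Q}\|E\|_{\Phi_T}^2<\infty$.

Averaging (11) under $\pi_t$ and using (14) gives

$$
\|\bar E_t\varphi_t\|\le\|D^\circ v_t'\|+C\varepsilon\sum_E\pi_t(E)\|E\varphi_t\|+C\tau^{-1/2}\|\varphi_t\| .
$$

By (13) and $T/\tau=\varepsilon^2$, it follows that

$$
\mathbb E_{\mathbb Q}\sum_{t<T}\|\bar E_t\varphi_t\|^2\le C\varepsilon^2(1+a). \tag{16}
$$

Next, let $m$ be a random vector with $\|m\|\le\rho$, independent of $w\sim\mathcal N(0,I)$. Then

$$
\mathrm{KL}\big(\mathrm{law}(m+w)\,\|\,\mathrm{law}(w)\big)\le\|\mathbb Em\|^2+\rho^2\,\mathbb E\|m\|^2. \tag{17}
$$

For $\rho\le1$, bound the left side by the $\chi^2$-divergence $\mathbb Ee^{m^\top m'}-1$, where $m'$ is an independent copy of $m$. Then use $e^y\le1+y+y^2$ for $|y|\le1$. For $\rho>1$, convexity bounds the left side by $\frac12\mathbb E\|m\|^2$.

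Apply (17) to each term in the chain rule for $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P)$, with $m=E\varphi_t$ and $\rho=\rho_t$. In the second term of (17), the events $\|\varphi_t\|>\ell$ contribute at most $CTe^{-c\ell^2}\le\varepsilon^2$ in total. With (15) and (16), we obtain

$$
\mathrm{KL}(\bar{\mathbb P}\|\mathbb P)\le C\varepsilon^2(1+\ell^2a).
$$

The average of $\mathrm{KL}(\mathbb P_E\|\mathbb P)$ over $\mathcal F$ is $a/2$. This average also equals $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P)$ plus the mutual information between $E$ and the data. Hence

$$
a/2\le\log\#\mathcal F+C\varepsilon^2(1+\ell^2a).
$$

Since $\varepsilon^2\ell^2=\ell^{-2}$, (10) gives

$$
a\le C\ell,\qquad\mathrm{KL}(\bar{\mathbb P}\|\mathbb P)\le C/\ell. \tag{18}
$$

By Pinsker's inequality, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P$ tends to zero.

*Step 4: the data nearly determine $E$.* Successive Schur complements give $\det\Psi_T=\prod_{j\le d}q_j$, where

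$$
q_j=\min_b\Big\{1+\|b\|^2+\sum_{t<T}(\varphi_{t,j}+b^\top\varphi_{t,>j})^2\Big\}
$$

and $\varphi_{t,>j}$ collects the coordinates after the $j$th.

Fix $j$. For an input coordinate, let $\zeta_t=v_{t,j}$. For a state coordinate, let $\zeta_t$ be the corresponding entry of $w_{t-1}$, with $\zeta_0=0$. By (1) and the triangular form of (14), the vector $z_t=(\varphi_{t,j}-\zeta_t,\ \varphi_{t,>j})$ can be revealed before $\zeta_t$ is drawn. Lemma 2 therefore applies with regressor $z_t^\top$, noise $\zeta_t$ and failure probability $1/T$. With $\mathbb Q$-probability $1-o(1)$,

$$
\begin{aligned}
q_j&\ge\min_h\Big\{\|h\|^2+\sum_{t<T}(\zeta_t+h^\top z_t)^2\Big\}\\
&=\sum_{t<T}\zeta_t^2-\Big\|\sum_{t<T}z_t\zeta_t\Big\|^2_{(I+\sum_{t<T}z_tz_t^\top)^{-1}}\ \ge\ \tfrac12T_j-C\ell .
\end{aligned}
$$

As $q_j\ge1$, this implies $q_j\ge(1+T_j)/(C\ell)$. By (12) and the choice of $T_j$, we get $\det(H_E\Psi_T)\ge\ell^{-C}$.

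By (18) and Markov's inequality, with $\mathbb Q$-probability $1-o(1)$ we also have

$$
\mathrm{Tr}(H_E\Psi_T)=\|E\|^2+\|E\|^2_{\Phi_T}+\mathrm{Tr}\,\Psi_T/\tau\le\ell^2 .
$$

Together, these two bounds place every eigenvalue of $H_E\Psi_T$ in $[\ell^{-C_2},\ell^{C_2}]$ for a constant $C_2$.

Let $\Lambda$ be the set of members of $\mathcal F$ whose $H_E$ is $\ell^{C_2}$-close to $\Psi_T^{-1}$. It depends only on the data, and we have shown that $\mathbb Q[E\in\Lambda]\to1$. By (F2), $\#\Lambda\le\ell^{C_3}$ for a constant $C_3$.

*Step 5: conclusion.* Write $L_E=d\mathbb P_E/d\mathbb P$. For every $y>0$,

$$
\mathbb Q[E\in\Lambda,\ L_E\le y]=\frac1{\#\mathcal F}\,\mathbb E_{\mathbb P}\sum_{E\in\Lambda}L_E\mathbf 1\{L_E\le y\}\le\frac{y\,\ell^{C_3}}{\#\mathcal F}.
$$

Take $y=\ell^{-C_3-1}\#\mathcal F$. By (10), with $\mathbb Q$-probability $1-o(1)$,

$$
2\log L_E\ge\kappa\ell-C\log\ell. \tag{19}
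$$

The existence of some $E\in\mathcal F$ satisfying (19) is an event of the data alone. By Step 3, its $\mathbb P$-probability also tends to one. Since $Z_T\ge f_T(E)\ge2\log L_E-C$, this proves (a).

Under $\mathbb Q$ we have

$$
2\log L_E=\|E\|_{\Phi_T}^2+2\sum_{t<T}w_t^\top E\varphi_t ,
$$

and the last term has second moment $4a\le C\ell$. So, with $\mathbb Q$-probability at least $1-\delta-o(1)$, the set $\mathcal C_T$ contains some $\Theta^\star+E$ with $E\in\mathcal F$ and $\|E\|_{\Phi_T}^2\ge\kappa\ell-\ell^{2/3}$. This event also transfers to $\mathbb P$. Intersecting it with $\{\Theta^\star\in\mathcal C_T\}$ proves (b). ∎

### C. Computing the feedback dimension

Call $\ker E$ a *blind subspace* if $E\in\mathcal M-\Theta^\star$ is nonzero and $E\Gamma_K=0$ for some stabilizing $K$. A controller that keeps $\varphi_t$ in this subspace cannot distinguish $\Theta^\star+E$ from $\Theta^\star$. Let $\mathcal B_k$ be the set of blind subspaces of codimension $k$. It is semialgebraic when subspaces are identified with their orthogonal projectors.

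**Theorem 3 (Geometry of $\kappa$).** Let Assumption 2 hold.

(a) Let $r$ be the smaller of $n_u$ and the largest rank in $\mathcal M-\Theta^\star$. For every nonempty $\mathcal B_k$,

$$
\dim\mathcal B_k\le\kappa\le r(d-r)\le n_xn_u .
$$

(b) Let $\mathcal M=\Theta^\star+\mathcal L$ be affine of dimension $n\ge1$. Then $\kappa\le n-1$. If there is no blind subspace, then $\kappa=0$.

(c) Suppose in addition that $n_u=1$, and define

$$
g(K)=\min_{\|e\|=1}\mathrm{dist}\big(e\,[1\ \ {-K}],\ \mathcal L\big).
$$

Fix $R\ge R_0$. Let $\nu(\eta)$ be the largest number of $\eta$-separated points in $\{K\in\mathcal K_R: g(K)\le\eta\}$. Then

$$
\kappa=\limsup_{\eta\to0}\frac{\log(1+\nu(\eta))}{\log(1/\eta)} .
$$

*Proof.* In this proof, constants may depend on a fixed $R$.

(a) The set $\mathcal B_k$ is the union, over integers $R$, of the semialgebraic subsets obtained by requiring $K\in\mathcal K_R$, $\|E\|\le R$ and $\sigma_k(E)\ge1/R$. Here $\sigma_k$ is the $k$th singular value. One of these subsets has dimension $m=\dim\mathcal B_k$. It contains at least $c\tau^{m/2}$ subspaces whose projectors are more than $R\tau^{-1/2}$ apart in operator norm.

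If $H_E\preceq2H_{E'}$, every unit vector $\varphi\in\ker E'$ satisfies $\|E\varphi\|\le\tau^{-1/2}$, and so lies within $R\tau^{-1/2}$ of $\ker E$. The chosen subspaces therefore come from a packing, and Lemma 1 gives $m\le\kappa$.

For the upper bound, we use $N\le C\mu(\mathcal H)$ from (A.2) in the appendix. The eigenvalues $h_1\ge\dots\ge h_d$ of a matrix in $\mathcal H$ lie in $[1/(2\tau),C]$, and $h_{r+1}\le4/\tau$. After integrating out the eigenvectors, the density of $\mu$ with respect to $\prod_i dh_i/h_i$ is proportional to

$$
\prod_{i<j}\frac{h_i-h_j}{\sqrt{h_ih_j}}\le\prod_{k<d}\Big(\frac{h_k}{h_{k+1}}\Big)^{k(d-k)/2}\le C\tau^{r(d-r)/2}.
$$

The last step uses $k(d-k)\le r(d-r)$ for $k\le r\le d/2$. Integration adds a factor of at most $C(1+\log\tau)^d$. Finally, $r\le\min(n_x,n_u)$ gives $r(d-r)\le n_xn_u$.

(b) If $\|E\|\le\tau^{-1/2}$, then $H_E$ is 2-close to $I/\tau$. Otherwise, round $\|E\|$ to a power of two, and round $E/\|E\|$ to a $\tau^{-1/2}$-net of the unit sphere of $\mathcal L$. By (F1), this changes $H_E$ by a bounded factor. Then (F2) gives $N\le C(1+\log\tau)\tau^{(n-1)/2}$.

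If there is no blind subspace, compactness gives $\|E\|\le C\|E\Gamma_K\|$ on $\mathcal L\times\mathcal K_R$. Every $H_E$ is then $C$-close to $I/\tau$, so $N$ is bounded.

(c) Put $H(s,K)=s^2[1\ \ {-K}]^\top[1\ \ {-K}]+I/\tau$. Each $E\in\mathcal E(R,\tau)$ is within $\tau^{-1/2}$ of some $se[1\ \ {-K}]$ with $\|e\|=1$, $0\le s\le R$ and $K\in\mathcal K_R$. Thus $H_E$ is 4-close to $H(s,K)$.

The values $s\le\tau^{-1/2}$ account for boundedly many members of a packing. For larger $s$, round $s$ down to a power of two and set $\eta=1/(s\sqrt\tau)$. Then $g(K)\le\eta$, and moving $K$ by at most $\eta$ changes $H(s,K)$ by a bounded factor. By (F2),

$$
N(R,\tau)\le C(1+\log\tau)\sup_{c\tau^{-1/2}\le\eta\le2}\big(1+\nu(\eta)\big).
$$

Conversely, let $\eta=\tau^{-1/2}$, $K\in\mathcal K_R$ and $g(K)\le\eta$. Some element of $\mathcal L$ lies within $\eta$ of $e[1\ \ {-K}]$ for a unit vector $e$. Dividing it by a constant gives $E\in\mathcal E(R,\tau)$ with $H_E$ being $C$-close to $H(1,K)$. Evaluating on the columns of $\Gamma_K$ shows that $H(1,K')\preceq CH(1,K)$ forces $\|K-K'\|\le C\eta$. Hence $N(R,\tau)\ge c\,\nu(\tau^{-1/2})$. Lemma 1 completes the proof. ∎

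## IV. Discussion

### A. Asymptotic behavior of the bounds

The pointwise and uniform-in-time radii have the same leading term. In the worst case over controllers, the factor $\log T$ therefore comes from feedback, and uniformity in time adds only $O(\log\log T)$. There is also a gap: the optimal squared radius is either of order $\log T$ or at most of order $\log\log T$.

For affine models with $\kappa=0$, this weakens the excitation needed for consistency. Let

$$
\lambda_t=\min\{\|E\|_{\Phi_t}^2:\ E\in\mathcal L,\ \|E\|=1\}.
$$

By Theorem 1, least squares is strongly consistent on trajectories of bounded power whenever $\lambda_t/\log\log t\to\infty$. The general condition of Lai and Wei [8] asks for $\lambda_t/\log t\to\infty$.

### B. Relation to existing results

Lemma 3 is a union of the mixture bounds of [1]–[4]. Such unions over regularizers are standard. What yields the sharp coefficient is indexing them by $H_E$, rather than by the Gram matrix. The bounds in [6], [7] instead adapt to the observed spectrum, and can be smaller on well-conditioned data. They can be combined with Theorem 1 by splitting $\delta$.

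The unrestricted scalar-output regression of [10], [11] corresponds to $n_x=1$, a known $A^\star=0$, and $n$ unknown input gains. Theorem 3 gives $\kappa=n-1$ in this case. Theorem 2 extends such lower bounds to every semialgebraic structure, in discrete time and subject to the dynamics. For affine models with $\kappa>0$, part (b) shows that no procedure can asymptotically improve the worst-case diameter of the least-squares ellipsoid by more than a factor of two.

Rational coefficients of $\log T$ also occur in singular learning theory [15], for the Bayesian marginal likelihood. Here they occur in the maximized likelihood ratio, even for affine models. Identifiability under feedback also governs regret in structured adaptive control [16], [17]. Those results concern the optimal gain, whereas $\kappa$ involves all stabilizing gains.

### C. Structure-agnostic identification

**Corollary 2.** If $A^\star$ and $B^\star$ are completely unknown, then $\kappa=n_xn_u$ at every stabilizable plant.

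*Proof.* Let $r=\min(n_x,n_u)$. Choose a subspace of codimension $r$ that contains the range of $\Gamma_K$ for a stabilizing $K$. Every nearby subspace contains the range of $\Gamma_{K'}$ for a nearby gain $K'$, which is also stabilizing. Each such subspace is the kernel of some $E$. Thus $\dim\mathcal B_r=r(d-r)=n_xn_u$, and Theorem 3(a) applies. ∎

The optimal coefficient is the number of entries of a feedback gain. The term $n_x\log\det\Psi_t$ of the SNM bound can grow like $n_x(n_x+n_u)\log t$. For a fixed number of inputs, the dependence on the state dimension thus drops from quadratic to linear.

### D. Scope

In general, $\kappa$ and $C$ depend on the plant, so each candidate model is tested against its own threshold. For affine models, replacing $\mathcal K_R$ by the ball $\|K\|\le R$ gives an upper bound on $N$ that does not depend on the plant.

Inequality (5) is explicit once $N$ is bounded, but the constants in (4) have not been optimized. The controller in Theorem 2 is tailored to the plant and the horizon. It shows what a guarantee for all controllers must cost, and a particular controller may need less.

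## V. Examples

### A. Example 1: A heat-transfer chain

The model in [1, Section V-B] has two inputs, $\vartheta^{[0]}$ and $\vartheta^{\mathrm{ext}}$, and two parameters shared by five states. A parameter error $(\alpha,\beta)$ acts as

$$
(E\varphi)_i=\alpha(\vartheta^{[i-1]}-\vartheta^{[i]})+\beta(\vartheta^{\mathrm{ext}}-\vartheta^{[i]}).
$$

If $\alpha\ne0$, the columns for $\vartheta^{[0]},\dots,\vartheta^{[4]}$ form an invertible triangular matrix. If $\alpha=0$, the state block is $-\beta I$. Every nonzero error thus has rank five, while $E\Gamma_K=0$ requires rank at most two. Hence $\kappa=0$, and no controller of bounded power makes the $\log T$ term necessary.

### B. Example 2: Sparsity patterns

Consider a stable single-input plant in which a given set of entries is unknown. Let $\mathcal I$ be the set of rows with an unknown input gain. Let $\mathcal J_i$ index the unknown entries in row $i$ of $A^\star$. For $\eta<1$,

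$$
g(K)\le\eta\quad\Longleftrightarrow\quad\sum_{j\notin\mathcal J_i}K_j^2\le\eta^2\ \text{ for some }i\in\mathcal I .
$$

For large $R$, the set $\mathcal K_R$ contains a neighborhood of zero. Theorem 3(c) gives

$$
\kappa=\max_{i\in\mathcal I}\#\mathcal J_i ,
$$

with $\kappa=0$ if $\mathcal I$ is empty. A single row sets the coefficient, however many parameters the network has.

### C. Example 3: A fractional dimension

Let $U$ be the nilpotent Jordan block of size $n=n_x$, and let $x_{t,1}$ be the first state. Consider a stable plant of the form

$$
x_{t+1}=\theta\,u_t+U\theta\,x_{t,1}+w_t,\qquad\theta\in\mathbb R^n .
$$

The distance of $e[1\ \ {-K}]$ to $\mathcal L$ is comparable to $\|(U+K_1I)e\|+\sum_{j\ge2}|K_j|$. For bounded $K_1$, the smallest singular value of $U+K_1I$ is comparable to $|K_1|^n$. Thus $\nu(\eta)$ is of order $\eta^{1/n-1}$, and

$$
\kappa=1-\frac1n .
$$

Only the gain $K=0$ destroys identifiability here. For $n\ge2$, however, nearby gains restore it so slowly that a logarithmic term remains. In particular, the lower bound in Theorem 3(a) can be strict.

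## VI. Conclusion

For every semialgebraic structure of a fully observed linear system, the optimal squared confidence radius under feedback of bounded power is $\kappa\log T+O(\log\log T)$. The coefficient is set by the ways in which a stabilizing controller can hide a model error, and it can be much smaller than the number of parameters. The exact coefficient of $\log\log T$ remains open, as do the corresponding results for nonlinear dynamics and partial state measurements.

## References

[1] L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl, "Finite-sample bounds for multi-output system identification," arXiv:2603.19073, 2026.

[2] V. H. de la Peña, T. L. Lai, and Q.-M. Shao, *Self-Normalized Processes*. Springer, 2009.

[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[4] S. R. Chowdhury and A. Gopalan, "No-regret algorithms for multi-task Bayesian optimization," *AISTATS*, 2021.

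[5] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," *CDC*, 2023.

[6] J. Whitehouse, Z. S. Wu, and A. Ramdas, "Time-uniform self-normalized concentration for vector-valued processes," *Ann. Appl. Probab.*, vol. 36, 2026.

[7] D. Janz, "Self-normalised Bennett inequalities for Hilbert-valued martingales," arXiv:2608.15874, 2026.

[8] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[9] K. Nassiri-Toussi and W. Ren, "On the convergence of least squares estimates in white noise," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[10] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[11] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

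[12] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[13] I. Gustavsson, L. Ljung, and T. Söderström, "Identification of processes in closed loop: Identifiability and accuracy aspects," *Automatica*, vol. 13, 1977.

[14] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[15] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[16] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[17] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

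[19] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

## Appendix

*Proof of Lemma 1.* We use three standard facts [18]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. Such sets admit finite cell decompositions. A positive semialgebraic function of one variable is asymptotic to $c\tau^\alpha$ at infinity, with $\alpha$ rational. Step 1 below is a crude form of the volume theorem in [19].

*Step 1: volumes are semialgebraic up to logarithms.* Let $X_z\subset\mathbb R^m$ be a semialgebraic family of bounded sets. We claim that there is a semialgebraic function $v\ge0$ such that

$$
v(z)\le\mathrm{vol}\,X_z\le v(z)\log^{m-1}(2B/\eta)+m(2B)^m\eta \tag{A.1}
$$

whenever $X_z\subset[-B,B]^m$ and $0<\eta\le1\le B$.

For $m=1$, the length of $X_z$ is itself semialgebraic by cell decomposition. For $m>1$ and $y>0$, let $X_{z,y}\subset\mathbb R^{m-1}$ be the set of points over which the fiber of $X_z$ has length at least $y$. This is again a semialgebraic family, and induction provides a function $v'(z,y)$ for it. Set $v(z)=\sup_{y>0}y\,v'(z,y)$.

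The lower bound in (A.1) follows from $\mathrm{vol}\,X_z\ge y\,\mathrm{vol}\,X_{z,y}$. For the upper bound, write

$$
\mathrm{vol}\,X_z=\int_0^{2B}\mathrm{vol}\,X_{z,y}\,dy .
$$

The range $y\le\eta$ contributes at most $(2B)^{m-1}\eta$. On the remaining range, use the induction hypothesis and $v'(z,y)\le v(z)/y$. This proves (A.1).

*Step 2: packing numbers are comparable to volumes.* On positive definite matrices, the measure $\mu(dH)=(\det H)^{-(d+1)/2}dH$ is invariant under congruence. Hence the set of matrices $\gamma$-close to a given one has a measure that depends only on $\gamma$ and $d$.

Let $\mathcal H$ be the set of matrices that are 2-close to $H_E$ for some $E\in\mathcal E(R,\tau)$. Around the members of a largest packing, the $\sqrt2$-close neighborhoods are disjoint subsets of $\mathcal H$, and the 4-close neighborhoods cover $\mathcal H$. Therefore

$$
c\,\mu(\mathcal H)\le N(R,\tau)\le C\mu(\mathcal H). \tag{A.2}
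$$

The number $\mu(\mathcal H)$ is the volume under the graph of the density of $\mu$ over $\mathcal H$. These regions form a semialgebraic family in $(R,\tau)$, and they lie in cubes of side at most $(2R\tau)^C$.

Take $R$ large enough that $\mathcal K_R$ is nonempty, so that $N\ge1$. Apply (A.1) with $\eta=(2B)^{-m}/m$, and replace $v$ by $1+v$. This gives a semialgebraic function $v\ge1$ with

$$
c\,v(R,\tau)\le N(R,\tau)\le C\,v(R,\tau)\big(1+\log(R\tau)\big)^C. \tag{A.3}
$$

*Step 3: the exponent stabilizes.* For fixed $R$, we have $v(R,\tau)\sim c_R\tau^{\alpha(R)}$ with $\alpha(R)\ge0$ rational. The graph of $v(R,\cdot)$ lies in the zero set of a nonzero polynomial $\sum c_{ij}\tau^iv^j$. Its degree is bounded independently of $R$, because finitely many polynomials describe the whole family.

Two terms of this polynomial must have the same order as $\tau\to\infty$. Thus $\alpha(R)=(i-i')/(j'-j)$ with bounded integers $i,i',j,j'$, and $\alpha$ takes finitely many values. Since $N$ is nondecreasing in $R$, (A.3) shows that $\alpha$ is too. It is therefore constant for all $R\ge R_0$, for some $R_0$. Set $\kappa=2\alpha(R_0)$. The lower bound of the lemma follows from (A.3) and $N\ge1$.

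Finally, (A.3) shows that $v(R,\cdot)$ is bounded on bounded intervals. The function $R\mapsto\sup_{\tau\ge1}\tau^{-\kappa/2}v(R,\tau)$ is thus finite and semialgebraic, so it is at most $R^C$ for large $R$. Together with (A.3) and the monotonicity of $N$ in $R$, this proves the upper bound. ∎
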